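# KT-Invexity and Continuous Changes of Variables in Nonsmooth Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a KT-pseudoinvex problem every locally weakly efficient point is weakly efficient. We ask whether this is all that remains of KT-pseudoinvexity, defined by means of the Clarke tangent cone, when slack variables may be added and the feasible set may be replaced by a homeomorphic copy. For locally Lipschitz problems on compact sets the answer is affirmative if the data are piecewise affine or satisfy a total disconnectedness condition on stationary points. This condition is generic for smooth objectives on compact semialgebraic sets. Under either assumption, a problem can be made KT-invex if and only if its upper image is convex and all its subproblems have the above local–global property. For one semialgebraic objective on a compact semialgebraic set, neither these assumptions nor slack variables are needed. For a pair of quadratic forms on a square the answer is negative. This pair violates a uniform descent condition which, among all locally Lipschitz problems on compact sets, characterizes those having a KT-pseudoinvex extension.

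**Mathematics Subject Classifications:** 90C29; 49J52; 26B25

**Key words:** Clarke tangent cone, Homeomorphism, Invexity, Local–global property, Vector optimization

## 1. Introduction

Let $S$ be a nonempty closed subset of $R^n$ and let $f=(f_1,\dots,f_p)$ be locally Lipschitz on $R^n$. We denote by $(f,S)$ the *Vector Optimization Problem*

$$\min\ f(x)\quad\text{subject to}\quad x\in S. \tag{1.1}$$

For differentiable programs, Hanson [5] found that invexity makes the Kuhn–Tucker conditions sufficient for optimality. Martin [10] identified the weaker property, KT-invexity, which is equivalent to their sufficiency, and a vector version appeared in [13]. Sach, Kim and Lee [19], extending the scalar result of [14], treated (1.1) with no regularity assumption on $S$. They proved that KT-pseudoinvexity is equivalent to the weak efficiency of all points which are stationary with respect to the Clarke normal cone. They also showed that it coincides with KT-invexity when $p=1$.

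Invexity is preserved by diffeomorphisms [4], but the notions of [19] are not preserved by homeomorphisms. The problem of minimizing $x_1$ on the unit circle is not KT-invex, because its maximizer is stationary. The substitution $z=(x_1,x_2^3)$ turns it into the problem of minimizing $z_1$ on the curve $z_2^2=(1-z_1^2)^3$. The maximizer is now a cusp at which $(-1,0)$ is a Clarke tangent vector, and the new problem is KT-invex. On the other hand, no homeomorphism can remove a local solution which is not global. This suggests a question. *Is such a local solution the only obstacle to making a problem KT-pseudoinvex by a continuous change of variables, and what more is needed to make it KT-invex?*

In fixed coordinates, functions whose local minimizers are global and functions whose stationary points are global form different classes. They are described by lower semicontinuity and by strict lower semicontinuity of level sets, respectively [22, 23, 14]. The recent characterizations of nonsmooth invexity in [11, 16] also keep the coordinates fixed. In the smooth theory there are further topological obstacles: for instance, a coercive invex $C^1$ function has a connected set of minimizers [15, 21]. Smooth parametrizations of the feasible set are studied in [9], but they pull stationary points back to stationary points.

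Two known facts point in the opposite direction. Clarke's calculus for non-Lipschitz data can miss points which are critical in a topological sense (see [2]). Also, the slope of a tame function near a critical value can be bounded away from zero by rescaling the function [8]. We know of no earlier converse to the local–global property of the kind asked for above, even for $p=1$.

We answer the question as follows, for compact $S$. A *reformulation* is obtained by adding nonnegative slack variables, which can only worsen the objectives, and then applying a homeomorphism. Suppose that the data are piecewise affine, or satisfy condition (TD) of Section 2. Then a KT-pseudoinvex reformulation exists exactly when locally weakly efficient points are weakly efficient (Theorem 4.1). A KT-invex one exists exactly when this holds for every subfamily of the objectives and $f(S)+R^p_+$ is convex (Theorem 4.2). In both cases the new objectives can be taken linear. For $p=1$ and semialgebraic data a homeomorphism alone suffices (Theorem 4.3). For $p=2$ slack variables may be necessary, and semialgebraicity cannot replace the assumptions above (Examples 4.1 and 5.1).

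Section 2 contains the definitions, the necessary conditions and the genericity of (TD). Section 3 gives two constructions of embeddings with large Clarke tangent cones, which are applied in Section 4. Section 5 treats arbitrary locally Lipschitz problems on compact sets and determines which of them have a KT-pseudoinvex *extension*, a notion wider than reformulation.

## 2. Preliminaries

The relations $\le$ and $<$ between vectors are understood componentwise. We put $\mathbf 1=(1,\dots,1)$ and $J=\{1,\dots,p\}$. For nonempty $I\subset J$ we write $f_I=(f_j)_{j\in I}$ and call $(f_I,S)$ a *subproblem*; the case $I=J$ is included. The symbols $f_j^0$, $\partial f_j$, $T_A$ and $N_A$ denote Clarke's directional derivative, subdifferential, tangent cone and normal cone [3], and $d_A$ is the distance to $A$.

Let $A$ be closed and $x\in A$. The contingent cone $K_A(x)$ consists of the limits of $(x_k-x)/t_k$ with $x_k\in A$ and $t_k\to0^+$. By [3, Theorem 2.4.5] and [17, Theorem 6.26], each of the following is equivalent to $v\in T_A(x)$:

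$$\text{for all } x_k\to x \text{ in } A \text{ and } t_k\to 0^+ \text{ there are } v_k\to v \text{ with } x_k+t_kv_k\in A; \tag{2.1}$$

$$\text{for all } x_k\to x \text{ in } A \text{ there are } v_k\to v \text{ with } v_k\in K_A(x_k). \tag{2.2}$$

If $A$ is convex, then $A-x\subset T_A(x)$.

A point $x\in S$ is *weakly efficient* if no $x'\in S$ satisfies $f(x')<f(x)$, and *locally weakly efficient* if no $x'\in S$ near $x$ does. The weakly efficient points form a closed set $W$, which is nonempty if $S$ is compact. The problem has the *local–global property* if every locally weakly efficient point lies in $W$. Its *upper image* is $U=f(S)+R^p_+$. We also put $U_0=f(S)+\operatorname{int}R^p_+$.

DEFINITION 2.1. A point $x\in S$ is a *generalized stationary point* if
$$0\in\operatorname{co}\bigcup_{j\in J}\partial f_j(x)+N_S(x).$$
A *descent vector* at $x$ is a vector $v\in T_S(x)$ with $f_j^0(x,v)<0$ for all $j\in J$.

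By separation, $x$ is a generalized stationary point if and only if there is no descent vector at $x$ (see [19, Section 5]). The two invexity notions of that section can be stated as follows.

DEFINITION 2.2. The problem $(f,S)$ is *KT-pseudoinvex* if there is a descent vector at each point of $S\setminus W$. It is *KT-invex* if for all $x,x'\in S$ there is $\eta\in T_S(x)$ such that
$$f_j(x')-f_j(x)\ge f_j^0(x,\eta)\quad(j\in J).$$

LEMMA 2.1. *Let $v\in T_S(x)$ satisfy $f_j^0(x,v)<-1$ for all $j$. For all $x_k\to x$ in $S$ and $t_k\to0^+$ there are $v_k\to v$ such that, for large $k$,*
$$x_k+t_kv_k\in S,\qquad f(x_k+t_kv_k)\le f(x_k)-t_k\mathbf 1. \tag{2.3}$$
*Consequently, every limit of locally weakly efficient points is a generalized stationary point.*

*Proof.* The first assertion follows from (2.1), the Lipschitz property and the definition of $f_j^0$. Suppose that locally weakly efficient points $x_k$ converge to a point with a descent vector $v$, scaled as above. Choose $t_k\to0^+$ so that $x_k$ is weakly efficient within distance $t_k(\|v\|+1)$. Then (2.3) is impossible for large $k$. □

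From now on **the feasible set $S$ of the given problem is compact**. Hence $U$ is closed.

DEFINITION 2.3. Let $S'\subset R^N$ be closed and let $F:R^N\to R^p$ be locally Lipschitz. The problem $(F,S')$ is an *extension* of $(f,S)$ if there are continuous maps $i:S\to S'$ and $r:S'\to S$ such that
$$r\circ i=\mathrm{id},\qquad F\circ i=f,\qquad F\ge f\circ r\ \text{ on } S'.$$
It is a *reformulation with $k$ slack variables* if there is a homeomorphism $e:S\times R^k_+\to S'$ such that
$$F(e(x,s))\ge F(e(x,0))=f(x)\quad (x\in S,\ s\in R^k_+).$$

A reformulation is an extension, with $i(x)=e(x,0)$ and $r(e(x,s))=x$. For $k=0$ it is just a continuous change of variables. An extension has the same upper image as $(f,S)$, and both $i$ and $r$ preserve weak efficiency.

PROPOSITION 2.1.

1. *If $(f,S)$ has a KT-pseudoinvex extension, then it has the local–global property.*
2. *If $(f,S)$ has a KT-invex extension, then every subproblem has the local–global property and $U$ is convex.*

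*Proof.* Let $x$ be locally weakly efficient. Since $r$ is continuous and $F\ge f\circ r$, so is $i(x)$. By Lemma 2.1 and KT-pseudoinvexity, $i(x)$ is weakly efficient, and therefore $x\in W$. This proves the first part.

If $(F,S')$ is KT-invex, then each $(F_I,S')$ is a KT-pseudoinvex extension of $(f_I,S)$, and the first part applies to it. To prove convexity, take $y^0\notin U$. Let $t>0$ be the least number with $y:=y^0+t\mathbf 1\in U$, so that $y\notin U_0$. Choose $z\in S'$ with $F(z)\le y$. Since $y\notin U_0$, the set $I=\{j:F_j(z)=y_j\}$ is nonempty and $z$ is locally weakly efficient for $F_I$.

By Lemma 2.1 there are $\mu_j\ge0$ with $\sum_{j\in I}\mu_j=1$ and $c_j\in\partial F_j(z)$ such that $-\sum_{j\in I}\mu_jc_j\in N_{S'}(z)$. For $z'\in S'$ and the corresponding $\eta\in T_{S'}(z)$ we get
$$\sum_{j\in I}\mu_j(F_j(z')-y_j)\ge\sum_{j\in I}\mu_j\langle c_j,\eta\rangle\ge0.$$
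Thus $U$ lies in a half-space which excludes $y^0$. So $U$ is an intersection of half-spaces. □

Let $\Sigma_I$ be the closure of the set of generalized stationary points of $(f_I,S)$. We shall reverse Proposition 2.1 under either of the following conditions.

**Condition (PA).** $S$ is a finite union of polytopes on each of which $f$ is affine.

**Condition (TD).** For every nonempty $I\subset J$ and every vector $a$, the set $\{x\in\Sigma_I:f_I(x)=a\}$ is totally disconnected (possibly empty).

Condition (TD) requires no smoothness and allows degenerate stationary points. It is generic in the following sense.

PROPOSITION 2.2. *Let $S$ be semialgebraic and let $f$ be of class $C^\infty$. Then $(f+P,S)$ satisfies (TD) for almost every polynomial map $P:R^n\to R^p$ of degree at most $2p+1$.*

*Proof.* Take a finite Whitney stratification of $S$ into $C^\infty$ manifolds. The cone $N_S(x)$ is orthogonal to the stratum through $x$; this is the projection formula of [1] for the indicator function of $S$. Fix $I$ and put $q=|I|$. Call $x$ critical if the differentials of $f_j+P_j$ $(j\in I)$ along that stratum are linearly dependent. By Whitney's condition (a) the critical points form a closed set, which therefore contains the set $\Sigma_I$ of $(f+P,S)$.

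Fix strata $M_0,\dots,M_q$, not necessarily distinct, and let $m$ be the sum of their dimensions. Tuples of distinct points $x^a\in M_a$ and unit vectors $\mu^a\in R^I$ $(a=0,\dots,q)$ form a manifold of dimension $m+q^2-1$. Consider the $m+q^2$ equations
$$\sum_{j\in I}\mu_j^a\,d\big((f_j+P_j)|_{M_a}\big)(x^a)=0\quad(0\le a\le q),$$
$$(f_I+P_I)(x^a)=(f_I+P_I)(x^0)\quad(1\le a\le q).$$
For a fixed tuple these are independent affine equations in $P$, because polynomials of degree at most $2p+1$ interpolate arbitrary values and gradients at $p+1$ distinct points. The pairs (tuple, $P$) solving them thus form a manifold whose dimension is one less than that of the space of maps $P$. Its projection to that space is null. So, for almost every $P$, no value of $f_I+P_I$ is taken at more than $q$ critical points. □

## 3. Lifting of Tangent Vectors

This section contains two propositions. Each embeds a set so that the objectives become coordinates and given directions in $R^p$ lift to Clarke tangent vectors.

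A continuous map $\varphi$ of a compact space $X$ into $R^p$ is *triangulable* if $X$ and $\varphi(X)$ can be identified, by homeomorphisms, with finite simplicial complexes so that $\varphi$ becomes simplicial. For $\xi\in X$ let $C(\xi)$ be the set of limits of $(\varphi(\xi_l)-\varphi(\xi))/t_l$ with $\xi_l\to\xi$ and $t_l\to0^+$. Let $D(\xi)$ be the set of $d$ such that for every sequence $\xi_k\to\xi$ there are $d_k\in C(\xi_k)$ with $d_k\to d$.

The first construction flattens simplices along their faces. Flattening by homeomorphisms is used for a different purpose in [12].

PROPOSITION 3.1. *If $\varphi$ is triangulable, there is an embedding $\psi=(\varphi,h)$ of $X$ into a Euclidean space with the following property: for all $\xi\in X$ and $d\in D(\xi)$ there is $w$ with $(d,w)\in T_{\psi(X)}(\psi(\xi))$.*

*Proof.* Let $\lambda_v$ be the barycentric coordinates on $X$, indexed by the vertices $v$. Put
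$$\mu_v=\sum_{\varphi(v')=\varphi(v)}\lambda_{v'}.$$
The numbers $\mu_v(\xi)$ are the barycentric coordinates of $\varphi(\xi)$, so they determine $\varphi(\xi)$ and are determined by it. Put $b_v=\lambda_v/\mu_v$ where $\mu_v>0$, and $b_v=0$ elsewhere. Choose a $C^1$ function $\theta_v\ge0$ on $R^p$ whose zero set is the compact set $\varphi(\{\mu_v=0\})$. Define
$$h_v(\xi)=\theta_v(\varphi(\xi))\,b_v(\xi),\qquad H_v(\xi,d)=\langle\nabla\theta_v(\varphi(\xi)),d\rangle\, b_v(\xi). \tag{3.1}$$
Both $h=(h_v)$ and $H=(H_v)$ are continuous, since $0\le b_v\le1$ and $\nabla\theta_v$ vanishes wherever $\theta_v$ does. From $\psi(\xi)$ we recover all $\mu_v(\xi)$, then $b_v(\xi)$ whenever $\mu_v(\xi)>0$, and hence all $\lambda_v(\xi)$. So $\psi$ is an embedding.

We claim that
$$(d,H(\xi,d))\in K_{\psi(X)}(\psi(\xi))\quad(\xi\in X,\ d\in C(\xi)). \tag{3.2}$$
Take $\xi_l$ and $t_l$ defining $d$. We may assume that all $\xi_l$, and hence $\xi$, lie in one closed simplex. Define a point $\xi_l'$ of this simplex by
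$$\lambda_v(\xi'_l)=\begin{cases}\mu_v(\xi_l)\,b_v(\xi)&\text{if }\mu_v(\xi)>0,\\ \lambda_v(\xi_l)&\text{if }\mu_v(\xi)=0.\end{cases}$$
Then $\mu_v(\xi_l')=\mu_v(\xi_l)$ for all $v$, so $\varphi(\xi_l')=\varphi(\xi_l)$. If $\mu_v(\xi)>0$, then $h_v(\xi_l')=\theta_v(\varphi(\xi_l))b_v(\xi)$. If $\mu_v(\xi)=0$, then $0\le h_v(\xi_l')\le\theta_v(\varphi(\xi_l))=o(t_l)$. In both cases $(h_v(\xi_l')-h_v(\xi))/t_l\to H_v(\xi,d)$, which proves (3.2).

By (3.2), (2.2) and the continuity of $H$, we can take $w=H(\xi,d)$ for $d\in D(\xi)$. □

For the second construction fix $M$ with $f\le (M-1)\mathbf 1$ on $S$, and set
$$E=\{(x,y):x\in S,\ f(x)\le y\le M\mathbf 1\},\qquad E_0=\{(x,y)\in E:y<M\mathbf 1\},$$
$$Z=\{(x,y)\in E:\ x\in\Sigma_I \text{ and } f_I(x)=y_I\text{ for some nonempty } I\subset J\}.$$
The sets $E$ and $Z$ are compact. For $\xi=(x,y)$ let $\pi(\xi)=y$ and $I(\xi)=\{j:f_j(x)=y_j\}$. We say that $\pi$ is *open at* $\xi\in E_0$ if it maps every neighbourhood of $\xi$ in $E$ onto a neighbourhood of $y$ in $U$.

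In a totally disconnected compact metric space every point has arbitrarily small compact open neighbourhoods. A finite union of totally disconnected compact subsets of a metric space is totally disconnected. For both facts see [6, Chapter II]. Thus under (TD) every set $Z\cap\pi^{-1}(y)$ is totally disconnected.

PROPOSITION 3.2. *Assume (TD). Let $O\subset E_0$ be open in $E$, and let $\pi$ be open at every point of $O$. Then there is a $C^\infty$ map $\psi=(\pi,h)$ of $R^{n+p}$ into a Euclidean space such that, for every $\xi\in O$,*

$$\psi(\xi')\ne\psi(\xi)\quad\text{for all }\xi'\in E\setminus\{\xi\}, \tag{3.3}$$

$$\text{for each } d\in T_U(\pi(\xi))\text{ there is } w \text{ with }(d,w)\in T_{\psi(E)}(\psi(\xi)). \tag{3.4}$$

*Proof.* For $\xi\in E$ and $y'\in\pi(E)$ choose a point $\ell(\xi,y')$ of $E\cap\pi^{-1}(y')$ nearest to $\xi$. By openness,
$$\xi_k\to\xi\in O,\quad y_k'\to\pi(\xi)\quad\Longrightarrow\quad \ell(\xi_k,y_k')\to\xi. \tag{3.5}$$

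*Step 1: points outside $Z$.* Let $\xi=(x,y)\in O\setminus Z$. There is $v\in T_S(x)$ with $f_j^0(x,v)<-1$ for all $j\in I(\xi)$; take $v=0$ if $I(\xi)$ is empty. Let $\xi_k=(x_k,y_k)\to\xi$ in $E$, $t_k\to0^+$ and $\|d_k\|\le1$. We use Lemma 2.1 for the indices in $I(\xi)$ and continuity for the others. This gives $v_k\to v$ such that
$$(x_k+t_kv_k,\ y_k+t_kd_k)\in E\quad\text{for large }k.$$
It follows that
$$(\|d\|v,d)\in T_E(\xi)\quad(d\in R^p). \tag{3.6}$$
Taking $t_k=\|y_k'-y_k\|$, we also get, for $y_k'\to y$ with $y_k'\neq y_k$,
$$\|\ell(\xi_k,y_k')-\xi_k\|\le(\|v\|+2)\|y_k'-y_k\|\quad\text{for large }k. \tag{3.7}$$

*Step 2: admissible maps.* Call a compactly supported $C^\infty$ map $g$ on $R^{n+p}$ *admissible* if near each point of $Z$ it depends on $y$ only. Linear combinations of admissible maps are admissible. For compact $Q\subset O$ put
$$[g]_Q=\sup\left\{\frac{\|g(\ell(\xi,y'))-g(\xi)\|}{\|y'-\pi(\xi)\|}:\ \xi\in Q,\ y'\in\pi(E),\ y'\ne\pi(\xi)\right\}.$$
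This seminorm is finite for admissible $g$. Otherwise the quotient tends to infinity along some $(\xi_k,y_k')$ with $\xi_k\to\xi\in Q$. Since $g$ is bounded, $y_k'\to\pi(\xi)$. If $\xi\notin Z$, the quotient stays bounded by (3.7). If $\xi\in Z$, it stays bounded by (3.5), because $g$ is a smooth function of $y$ near $\xi$.

Next, for every $\xi=(x,y)\in E$ and every open neighbourhood $V$ of $\xi$ there is an admissible function $\beta$, supported in $V$, with $\beta=1$ near $\xi$. This is clear if $\xi\notin Z$. If $\xi\in Z$, split $Z\cap\pi^{-1}(y)$ into disjoint compact sets $A_0,A_1$ with $\xi\in A_0\subset V$. Take $\chi\in C_c^\infty(V)$ equal to $1$ on an open set $V_0\supset A_0$ and to $0$ on an open set $V_1\supset A_1$. The compact set $\pi(Z\setminus(V_0\cup V_1))$ does not contain $y$. Take a smooth function $\theta$ on $R^p$ which vanishes near this set and equals $1$ near $y$. Then $\beta=\chi\cdot(\theta\circ\pi)$ coincides, near each point of $Z$, with $\theta\circ\pi$ or with $0$.

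*Step 3: separation of points.* We run the classical general position argument within the class of admissible maps. Let $Q_1\subset Q_2\subset\cdots$ be compact subsets of $O$ whose interiors in $E$ cover $O$. Put $q=2n+p+1$ and consider the compact sets
$$P_m=\{(\xi,\xi')\in Q_m\times E:\ \pi(\xi)=\pi(\xi'),\ \|\xi-\xi'\|\ge1/m\}.$$
By Step 2 there are finitely many admissible functions $\beta_a$, with supports of diameter less than $1/m$, such that at each point of $Q_m$ one of them equals $1$. Given an admissible $g$ with values in $R^q$, let $g_c=g+\sum_a\beta_ac_a$ with $c_a\in R^q$.

Suppose that $(\xi,\xi')\in P_m$, $\beta_a(\xi)=1$ and $g_c(\xi)=g_c(\xi')$. Then $\beta_a(\xi')=0$, so
$$c_a=g(\xi')-g(\xi)+\sum_{b\ne a}(\beta_b(\xi')-\beta_b(\xi))c_b.$$
For fixed $(c_b)_{b\ne a}$ the right side is a smooth function of $(x,x',y)\in R^{2n+p}$, whose range is null in $R^q$. By Fubini's theorem, $g_c$ separates all pairs of $P_m$ for almost every $c$, and in particular for arbitrarily small $c$.

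We can therefore choose admissible maps $h_1,h_2,\dots$ successively so that the values of $h_1+\dots+h_m$ at each pair of $P_m$ differ by at least some $\delta_m>0$, while
$$\|h_m\|_{C^m}+[h_m]_{Q_m}\le2^{-m},\qquad \sup\|h_m\|\le2^{-m-1}\delta_l\quad(l<m). \tag{3.8}$$
The sum $h=\sum_m h_m$ is of class $C^\infty$, and its values at each pair of $P_l$ differ by at least $\delta_l/2$. Hence $\psi=(\pi,h)$ satisfies (3.3).

*Step 4: tangent vectors.* Let $\xi=(x,y)\in O$ and $d\in T_U(y)$. Let $t_k\to0^+$ and $\psi(\xi_k)\to\psi(\xi)$, where $\xi_k=(x_k,y_k)\in E$. By (3.3) and compactness, $\xi_k\to\xi$. If $\xi\notin Z$, then (3.6) and (2.1) show that $\psi'(\xi)(\|d\|v,d)$ is the required vector.

If $\xi\in Z$, then $h_m=\theta_m\circ\pi$ near $\xi$, with $\theta_m$ smooth. Choose $d_k\to d$ with $y_k+t_kd_k\in U$. For large $k$ these points lie in $\pi(E)$, and $\xi_k':=\ell(\xi_k,y_k+t_kd_k)\to\xi$ by (3.5). So for each $m$
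$$\frac{h_m(\xi_k')-h_m(\xi_k)}{t_k}\to\theta_m'(y)d.$$
For large $k$ the points $\xi_k$ lie in a fixed $Q_{m_0}$. By (3.8) the left side then has norm at most $2^{-m}\|d_k\|$ for all $m\ge m_0$. Dominated convergence gives
$$\frac{\psi(\xi_k')-\psi(\xi_k)}{t_k}\to\Big(d,\ \sum_m\theta_m'(y)d\Big).$$
The limit does not depend on $(\xi_k)$ or $(t_k)$. Thus (3.4) follows from (2.1). □

## 4. KT-Pseudoinvex and KT-Invex Reformulations

We keep the notation of Section 3. The first lemma derives the openness of $\pi$ from the local–global property.

LEMMA 4.1. *Let $\xi=(x,y)\in E_0$.*

1. *If $f(x')<y$ for points $x'\in S$ arbitrarily near $x$, then $y\in U_0$ and $\pi$ is open at $\xi$. This is the case if $I(\xi)$ is empty, or if $x$ is not locally weakly efficient for $f_{I(\xi)}$.*
2. *If (PA) or (TD) holds and every subproblem has the local–global property, then $\pi$ is open at $\xi$.*

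*Proof.* If $f(x')<y$, then $(x',y')\in E$ for all $y'$ near $y$. Together with the continuity of $f$, this gives the first part.

For the second part, suppose first that $y\in U_0$. If $I(\xi)$ is nonempty, then $x$ is not weakly efficient for $f_{I(\xi)}$, and hence not locally so. The first part therefore applies.

Now let $y\notin U_0$. We claim that $\xi$ has arbitrarily small open neighbourhoods $V\subset E_0$ such that
$$\pi(V)\cap B\ \text{ is closed in } B\ \text{ for some open cube } B \text{ centred at } y. \tag{4.1}$$

Under (PA), $E$ is a finite union of polytopes. Let $V$ be the intersection of $E$ with a small ball which meets only the polytopes $P$ containing $\xi$. For each of them, $\pi(P\cap V)$ contains $y+\varepsilon(\pi(P)-y)$ for some $\varepsilon>0$. So it agrees with the polytope $\pi(P)$ near $y$, and (4.1) follows.

Under (TD), the first part and Lemma 2.1 show that the fibre $E\cap\pi^{-1}(y)$ lies in $Z$, since $y\notin U_0$. This fibre is thus totally disconnected, and $V$ can be chosen with its boundary in $E$ disjoint from the fibre. Take $B$ disjoint from the image of this boundary. Then $\pi(V)\cap B=\pi(\operatorname{cl}V)\cap B$, which proves (4.1).

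The set $B\cap U_0$ is connected, since any two of its points are joined in it by segments to their componentwise maximum. Its intersection with $\pi(V)$ contains $y+t\mathbf 1$ for small $t>0$. This intersection is open by the case already treated, and relatively closed by (4.1). Hence $B\cap U_0\subset\pi(V)$. As $U_0$ is dense in $U$, (4.1) gives $B\cap U\subset\pi(V)$. □

For $s\in R^p_+$ let $\hat s$ be the vector with components $s_j/(1+s_j)$.

LEMMA 4.2. *Assume (PA) or (TD). Let $\rho:S\to[0,1]$ be continuous, and let $\pi$ be open at every point of*
$$O=\{(x,y)\in E:\ y<f(x)+\rho(x)\mathbf 1\}.$$
*Then there is a reformulation $(F,S')$ with $p$ slack variables such that $F$ is linear,*
$$F(e(x,s))=f(x)+\rho(x)\hat s, \tag{4.2}$$
*and*
$$F(T_{S'}(z))\supset T_U(F(z))\quad\text{whenever } z=e(x,s),\ \rho(x)>0. \tag{4.3}$$

*Proof.* There is a continuous map $\psi=(\pi,h)$ on $E$ satisfying (3.3) and (3.4) on $O$. Under (TD) this is Proposition 3.2. Under (PA), $\pi$ is a linear map on a compact polyhedron, and so is triangulable [18, Theorem 2.14]. Openness gives $C(\xi)\supset K_U(\pi(\xi))$ on $O$. Hence $D(\xi)\supset T_U(\pi(\xi))$ on $O$ by (2.2), and Proposition 3.1 applies.

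By (3.3) and compactness, $\psi$ maps $O$ homeomorphically onto a relatively open subset of $\psi(E)$. Put $\kappa(x,s)=(x,f(x)+\rho(x)\hat s)$. This map takes $\{\rho>0\}\times R^p_+$ homeomorphically onto $O$, and takes $\{\rho=0\}\times R^p_+$ into $E\setminus O$. Approximating the inverse of $\psi\circ\kappa$ on $\psi(O)$ by means of a partition of unity, we find a smooth map $G$ on a neighbourhood of $\psi(O)$ with
$$\|G(\psi(\kappa(x,s)))-(x,s)\|\le\rho(x)\quad\text{if }\rho(x)>0.$$
Let $a(x,s)=G(\psi(\kappa(x,s)))$ if $\rho(x)>0$, and $a(x,s)=(x,s)$ otherwise. Define
$$e(x,s)=\big(\psi(\kappa(x,s)),\ a(x,s)\big).$$

Since $\|a(x,s)-(x,s)\|\le\rho(x)$, the map $e$ is continuous and proper. It is also injective. Indeed, $a$ separates two points at which $\rho=0$, and $\psi\circ\kappa$ separates all other pairs. So $e$ is a homeomorphism onto a closed set $S'$. The projection $F$ onto the first $p$ coordinates satisfies (4.2). Near a point $e(x,s)$ with $\rho(x)>0$, the set $S'$ is the graph of the smooth map $G$ over $\psi(E)$. Thus (4.3) follows from (3.4) and (2.1). □

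We can now prove the main results.

THEOREM 4.1. *For a locally Lipschitz problem $(f,S)$ with $S$ compact, consider three statements:*

(a) *The problem has the local–global property.*

(b) *It has a KT-pseudoinvex extension.*

(c) *It has a KT-pseudoinvex reformulation with $p$ slack variables and linear objectives.*

*Then* (c) ⇒ (b) ⇒ (a). *Under (PA) or (TD) the three statements are equivalent.*

*Proof.* By Proposition 2.1, only (a) ⇒ (c) needs proof. Take $\rho=\min\{1,d_W\}$. If $(x,y)\in O$, then $x\notin W$, so $x$ is not locally weakly efficient. By the first part of Lemma 4.1, $\pi$ is open at $(x,y)$ and $y\in U_0$, whence $T_U(y)=R^p$.

Apply Lemma 4.2. If $x\notin W$, then (4.3) gives a tangent vector $\eta$ at $e(x,s)$ with $F(\eta)=-\mathbf 1$. If $x\in W$, then $F(e(x,s))=f(x)$, so $e(x,s)$ is weakly efficient. Hence $(F,S')$ is KT-pseudoinvex. □

THEOREM 4.2. *For a locally Lipschitz problem $(f,S)$ with $S$ compact, consider three statements:*

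(a) *Every subproblem has the local–global property, and $f(S)+R^p_+$ is convex.*

(b) *The problem has a KT-invex extension.*

(c) *It has a KT-invex reformulation with $p$ slack variables and linear objectives.*

*Then* (c) ⇒ (b) ⇒ (a). *Under (PA) or (TD) the three statements are equivalent.*

*Proof.* Again only (a) ⇒ (c) needs proof. By the second part of Lemma 4.1 we may apply Lemma 4.2 with $\rho\equiv1$. For $z,z'\in S'$, convexity of $U$ gives $F(z')-F(z)\in T_U(F(z))$. By (4.3) there is $\eta\in T_{S'}(z)$ with $F(\eta)=F(z')-F(z)$. Since $F$ is linear, this is KT-invexity, with equality in Definition 2.2. □

REMARK 4.1. For $p=1$ there is only one subproblem and $U$ is a half-line, so statements (a) of the two theorems coincide. This is the topological counterpart of [19, Proposition 5.1]. For $p>1$, under (PA) or (TD), the theorems show what separates the two invexity notions up to reformulation: the behaviour of subproblems and the convexity of the upper image.

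REMARK 4.2. The reformulated problem can be written with the single inequality constraint $d_{S'}(z)\le0$. Its generalized Kuhn–Tucker points in the sense of [19, Definition 4.1] are then its generalized stationary points. Also, $d_{S'}^0(z,\eta)\le0$ means that $\eta\in T_{S'}(z)$. So the reformulations are KT-pseudoinvex, respectively KT-invex, as inequality constrained problems too. This constraint does not satisfy condition (CQ) of [19].

Slack variables cannot be omitted from Theorems 4.1 and 4.2.

EXAMPLE 4.1. Let $S=[-1,1]$ and $f(x)=(x,x^3)$. Condition (TD) and statements (a) of both theorems hold. Suppose that $(F,S')$ is a KT-pseudoinvex reformulation without slack variables. Lemma 2.1 at $e(0)$ gives $t_k\to0^+$ and points $e(x_k)$ at distance $O(t_k)$ from $e(0)$ with $x_k^3\le-t_k$. Since $F_1$ is locally Lipschitz, $|x_k|=O(t_k)$. Then $t_k=O(t_k^3)$, a contradiction.

For one semialgebraic objective a stronger result is true.

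THEOREM 4.3. *Let $p=1$, let $S$ be compact and semialgebraic, and let $f$ be semialgebraic. There are a semialgebraic homeomorphism $e:S\to S'$ and a linear function $F$ with $F\circ e=f$ and with the following property: $e(x)$ is a generalized stationary point of $(F,S')$ if and only if $x$ is a limit of local minimizers of $(f,S)$.*

*In particular, $(f,S)$ has a KT-invex reformulation without slack variables if and only if every local minimizer is global.*

*Proof.* By the triangulation theorem for functions [20, Section II.3], a semialgebraic homeomorphism identifies $S$ with a finite complex on whose simplices $f$ is affine. After subdivision $f$ is simplicial [18, Theorem 2.14]. Apply Proposition 3.1 with $\varphi=f$, and let $e=\psi$ and $F$ be the first coordinate. The functions $\theta_v$ in (3.1) can be chosen piecewise polynomial, so $e$ is semialgebraic.

If $x'$ is not a local minimizer, there are $x_l\to x'$ with $t_l:=f(x')-f(x_l)>0$, whence $-1\in C(x')$. Thus $-1\in D(x)$ if $x$ is not a limit of local minimizers, and then there is a descent vector at $e(x)$. The converse is contained in Lemma 2.1. The last assertion follows from Proposition 2.1 and the equivalence of the two invexity notions for $p=1$ [19, Proposition 5.1]. □

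For example, every local minimizer of a quadratic form on the unit sphere is global. So this problem becomes KT-invex after a homeomorphism, although its solution set consists of two antipodal points when the least eigenvalue is simple.

COROLLARY 4.1. *Every connected compact polyhedron is homeomorphic to a semialgebraic set on which some linear function has exactly one generalized stationary point.*

*Proof.* Triangulate the polyhedron and realize it as a subcomplex of a simplex. Number its vertices so that each one but the first has a neighbour with a smaller number. The affine function taking these numbers as values has only one local minimizer. Apply Theorem 4.3. □

## 5. Problems on an Arbitrary Compact Set

In this section neither (PA) nor (TD) is assumed. KT-pseudoinvexity then has a second topological consequence.

DEFINITION 5.1. The problem $(f,S)$ has *uniform descent* if every $x\in S\setminus W$ has a neighbourhood $V$ in $S$ with the following property. For some $\tau>0$ there is an equicontinuous family of paths $\gamma_u:[0,\tau]\to S$ $(u\in V)$ such that
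$$\gamma_u(0)=u,\qquad f(\gamma_u(t))\le f(u)-t\mathbf 1\quad(0\le t\le\tau). \tag{5.1}$$

THEOREM 5.1. *A locally Lipschitz problem on a compact set has a KT-pseudoinvex extension if and only if it has uniform descent. The extension can then be chosen with a compact feasible set and linear objectives.*

*Proof. Necessity.* Let $x\notin W$ and $z_0=i(x)$. There is a descent vector at $z_0$. By Lemma 2.1 and an argument by contradiction, there are $L\ge1$ and $\delta>0$ with the following property. For all $z\in S'$ with $\|z-z_0\|\le\delta$ and all $t\in(0,\delta]$, some $z'\in S'$ satisfies
$$\|z'-z\|\le Lt,\qquad F(z')\le F(z)-t\mathbf 1.$$

Put $\tau=\delta/(2L)$ and let $\|i(u)-z_0\|<\delta/2$. Starting at $i(u)$, make $m$ such steps with $t=\tau/m$ and interpolate linearly. As $m\to\infty$, a subsequence of these polygons converges to an $L$-Lipschitz path $\zeta_u$ in the compact set $\{z\in S':\|z-z_0\|\le\delta\}$. It satisfies $F(\zeta_u(t))\le f(u)-t\mathbf 1$. Since $r$ is uniformly continuous on that set, the paths $\gamma_u=r\circ\zeta_u$ are equicontinuous. They satisfy (5.1) because $f\circ r\le F$.

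*Sufficiency.* We attach an arc to $S$ for each descent path. The device of indexing a compact family of paths by a Cantor set is familiar from continuum theory (cf. [7]).

Cover $S\setminus W$ by an at most countable family of nonempty compact subsets $V_a$, locally finite in $S\setminus W$, each carrying paths as in Definition 5.1 on an interval $[0,\tau_a]$. By local finiteness, $\max_{V_a}d_W\to0$ as $a\to\infty$. Shorten the intervals so that $\tau_a$ and the diameters of the paths are at most $1/a$. The uniform closure $\Gamma_a$ of the $a$-th family is compact, and its members still satisfy (5.1). Choose pairwise disjoint Cantor sets $C_a\subset[0,1]$ and continuous surjections $c\mapsto\gamma^c$ of $C_a$ onto $\Gamma_a$.

Fix a nondecreasing $C^1$ function $\chi$ on $[0,1]$ with $\chi=0$ on $[0,1/2]$, $\chi(1)=1$ and $\chi'(1)=0$. For $c\in C_a$ write $u=\gamma^c(0)$ and $u'=\gamma^c(\tau_a)$. For $0\le t\le1$ put
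$$y_c(t)=f(u)-t\tau_a\mathbf 1+\chi(t)\big(f(u')-f(u)+\tau_a\mathbf 1\big),$$
$$\zeta_c(t)=\big(y_c(t),\ u+\chi(t)(u'-u),\ \tau_at^2(1-t)^2(1,t,c)\big)\in R^p\times R^n\times R^3.$$
Let $i(x)=(f(x),x,0)$. The arc $\zeta_c$ joins $i(u)$ to $i(u')$. Its interior points lie outside $i(S)$ and determine $(t,c)$. By (5.1),
$$y_c'(t)\le-\tau_a\mathbf 1,\qquad \zeta_c'(0)=\zeta_c'(1)=\tau_a(-\mathbf 1,0,0). \tag{5.2}$$

Let $H_a$ be the union of the arcs with $c\in C_a$. These sets are compact, and as $a\to\infty$ they accumulate only at $i(W)$. Hence $S'=i(S)\cup\bigcup_aH_a$ is compact. Let $F$ be the projection onto $R^p$, and put
$$r(i(x))=x,\qquad r(\zeta_c(t))=\gamma^c(\tau_a\min\{2t,1\}).$$
The map $r$ is continuous on $i(S)$ and on each $H_a$. On $H_a$ it differs from the $R^n$-component by at most $2/a$, so it is continuous on $S'$. We have $f(r(\zeta_c(t)))\le y_c(t)$. For $t\le1/2$ this follows from (5.1), and for $t\ge1/2$ from $y_c(t)\ge y_c(1)=f(u')$. Thus $(F,S')$ is an extension.

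Define a vector field $\nu$ on $S'\setminus i(W)$ by $\nu=(-\mathbf 1,0,0)$ on $i(S\setminus W)$ and $\nu(\zeta_c(t))=\zeta_c'(t)/\tau_a$. It is well defined and continuous, by (5.2) and the local finiteness of the sets $H_a$ outside $i(W)$. Moreover $\nu(z)\in K_{S'}(z)$, since an arc starts at every point of $i(S\setminus W)$. By (2.2), $\nu(z)\in T_{S'}(z)$, and by (5.2) it is a descent vector. The points of $i(W)$ are weakly efficient, so $(F,S')$ is KT-pseudoinvex. □

By Theorems 4.1 and 5.1, uniform descent is equivalent to the local–global property under (PA) or (TD). In general it is strictly stronger.

EXAMPLE 5.1. Let $S=[-1,1]^2$ and
$$f(x)=(x_1x_2,\ -x_1^2).$$
Then $U=(-1,-1)+R^2_+$ is convex and $W=\{x\in S:|x_1|=1\}$. The local minimizers of $f_1$ are $\pm(1,-1)$, and those of $f_2$ are the points of $W$. All of them are global.

No point with $|x_1|<1$ is locally weakly efficient. Since $f(-x)=f(x)$, it is enough to check this for $x_1\ge0$.

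- If $x_1=0$, any nearby feasible point $x'$ with $x_1'x_2'<0$ improves both objectives.
- If $x_1>0$ and $x_2>-1$, the point $(x_1+\varepsilon^2,x_2-\varepsilon)$ does so for small $\varepsilon>0$.
- If $x_1>0$ and $x_2=-1$, the point $(x_1+\varepsilon,-1)$ does so.

Hence statements (a) of Theorems 4.1 and 4.2 both hold.

Uniform descent, however, fails at $(0,1)$. Let $\gamma=(\gamma_1,\gamma_2)$ satisfy (5.1) with $u=(\varepsilon,1)$, where $0<\varepsilon\le\tau$. Then $\gamma_1(t)^2\ge\varepsilon^2$, so $\gamma_1$ stays positive. Also $\gamma_1(t)\gamma_2(t)\le\varepsilon-t$, so $\gamma_2(\varepsilon)\le0$. The path thus moves a distance at least $1$ in time $\varepsilon$, which excludes equicontinuity.

By Theorem 5.1 this problem has no KT-pseudoinvex extension, and hence no KT-pseudoinvex reformulation with any number of slack variables. Condition (TD) fails because $f$ vanishes on the segment $x_1=0$, which consists of stationary points.

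REMARK 5.1. The extension built in Theorem 5.1 need not be homeomorphic to $S\times R^k_+$. We have not determined whether uniform descent yields a KT-pseudoinvex reformulation outside the cases covered by Theorems 4.1 and 4.3.
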